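# The exact speed limit of an Euler-copy angular velocity observer with diagonal gain and fast filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a rigid body may rotate before an observer that copies Euler's equations loses global exponential convergence. The body has distinct principal moments and a known, arbitrary torque. For a constant gain that is diagonal in the principal axes, and sufficiently fast attitude filters, the limit is the value of an explicit convex program. Below it, the observer converges along every motion. Above it, some constant spin holds the estimate at a wrong value. For a scalar gain, the limit equals the one predicted by linearization exactly when the two gaps between the principal moments are within a factor $3+2\sqrt2$ of each other. Near axial symmetry, the required gain scales as the cube root of the smaller gap, whereas linearization predicts the square root. Clipping the copy removes this discrepancy.

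## 1. Introduction

Angular velocity observers driven by attitude measurements go back to Salcudean (1991). A simple continuous design was given by Sarras (2016), using the invariant-manifold method of Karagiannis et al. (2009). It filters two rows of the attitude matrix and adds a correction to a copy of Euler's equations. When the filters are exact, the velocity error $z$ obeys

$$J\dot z=E(\omega+z)-E(\omega)-Kz,\qquad E(\omega):=(J\omega)\times\omega, \tag{1}$$

where $K$ is the gain. Convergence is obtained there by taking $K$ large compared with a known bound $\omega_M$ on $|\omega|$.

Here we ask which speeds a given gain really tolerates, and what goes wrong first when the body turns faster. Since the torque is arbitrary, $\omega(t)$ is an arbitrary signal in a ball. Even for linear systems, stability for all frozen parameters does not generally imply stability for varying ones, and quadratic Lyapunov functions are conservative (Liberzon, 2003).

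Neither loss occurs for (1). For distinct principal moments, and gains ranging between two diagonal matrices, Theorem 1 shows that constant spins and constant gains are the worst case. It also shows that linear combinations of $z^TJz$ and $|Jz|^2$ certify the entire stable range. Theorem 2 computes this range for a constant diagonal gain, and Theorem 3 transfers the result to the observer with fast filters. Theorem 5 modifies the copy so that, for such gains, global convergence extends to the limit of local stability.

Compared with Sarras (2016), and with the local result of Magnis and Petit (2015) for another Euler-copy observer, our conditions are necessary as well as sufficient. For the original attitude-dependent gain of Sarras, with equal weights, we obtain upper and lower bounds that coincide when the principal moments are equally spaced. In the example of that paper, the exact condition is $k>3$, in place of $k>13.5$. These limits concern the Euler-copy structure. They do not apply to the hybrid observer of Berkane et al. (2016), or to the inertial-momentum observer of Ferrante and Besançon (2021), which converges asymptotically for all positive gains.

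The use of quadratic invariants of the nonlinearity as Lyapunov functions belongs to the generalized energy method of fluid mechanics; see Joseph (1976), Marchioro (1986) and Bhattacharjee et al. (2026). Peng and Luft (2024) study a damped Euler system with equal gaps under constant forcing along the intermediate axis. In general, energy bounds fall short of the true threshold, which has motivated Lyapunov functions of higher degree (Goulart and Chernyshenko, 2012; Darrow et al., 2026). For one fixed pair $(\omega,K)$, our duality argument corresponds to the theorem of Finsler and Calabi on pairs of quadratic forms (Calabi, 1964). The new ingredient is a concavity property in the squared errors, which yields one Lyapunov function for all spins and gains together. We know of no earlier exact threshold for (1) with time-varying $\omega$.

Section 2 gives the model and the observer. Section 3 analyzes (1), and Section 4 draws the consequences for the observer. Section 5 contains examples, and Section 6 concludes.

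## 2. Model and Measurements

Let $R\in SO(3)$ be the attitude, with rows $r_1^T,r_2^T,r_3^T$. In principal axes,

$$\dot r_i=r_i\times\omega,\qquad J\dot\omega=E(\omega)+\tau .$$

The vectors $r_1,r_2$, and hence $R$, are measured. The torque $\tau$ is known and continuous.

**Assumption A.1.** The inertia $J=\operatorname{diag}(J_1,J_2,J_3)$ is known, and $J_1>J_2>J_3>0$.

**Assumption A.2.** The motion satisfies $|\omega(t)|\le\omega_M$ for all $t\ge0$, with $\omega_M>0$ known.

Such motions are called *admissible*. Both assumptions hold throughout.

For an index $i$, let $i',i''$ be the next two indices in cyclic order. Let $u_1,u_2,u_3$ be the standard basis, and put

$$d_1=J_2-J_3>0,\qquad d_2=J_3-J_1<0,\qquad d_3=J_1-J_2>0,$$

$$D=\operatorname{diag}(d_i),\qquad S(z)=\begin{pmatrix}0&z_3&z_2\\ z_3&0&z_1\\ z_2&z_1&0\end{pmatrix}.$$

Then $E_i(z)=d_iz_{i'}z_{i''}$, $S(z)\omega=S(\omega)z$, $\det S(z)=2z_1z_2z_3$, and

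$$E(\omega+z)-E(\omega)=E(z)+DS(z)\omega=DS(z)\left(\omega+\tfrac12z\right). \tag{2}$$

Fix $k_1,k_2>0$, and write $w_\times x=w\times x$. The matrix $M(R)=-k_1r_{1\times}^2-k_2r_{2\times}^2$ has eigenvalues $k_1,k_2,k_1+k_2$. Given a smooth symmetric gain $K(R)$, define for $\hat r=(\hat r_1,\hat r_2)\in\mathbb R^6$

$$\beta(R,\hat r)=K(R)M(R)^{-1}\sum_{i=1}^2k_i\,r_i\times\hat r_i,\qquad B(R,\hat r)w=\frac{d}{dt}\Big|_{t=0}\beta\big(R\exp(tw_\times),\hat r\big).$$

Both maps are linear in $\hat r$. The observer is

$$\begin{aligned}
\hat\omega&=\xi+J^{-1}\beta(R,\hat r),\\
\dot{\hat r}_i&=\hat r_i\times\hat\omega-l\,(\hat r_i-r_i),\qquad l=l_0(|\hat\omega|+\omega_M),\quad l_0>0,\\
J\dot\xi&=E(\hat\omega)+\tau-B(R,\hat r)\hat\omega-\beta(R,\dot{\hat r}).
\end{aligned} \tag{3}$$

The choice $K=M$ gives the observer of Sarras (2016), with a common filter gain. We have reversed the cross products in its formula for $\hat\omega$, as its error equation requires. The factor $KM^{-1}$ allows any other gain with the same nine states.

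Let $z=\hat\omega-\omega$, $e_i=\hat r_i-r_i$ and $e=(e_1,e_2)$. At $\hat r=(r_1,r_2)$ the sum in $\beta$ vanishes, and its derivative in the direction $w$ is $Mw$. Hence $B(R,\hat r)=K(R)+B(R,e)$, and

$$\begin{aligned}
J\dot z&=E(\omega+z)-E(\omega)-K(R)z-B(R,e)z,\\
\dot e_i&=r_i\times z+e_i\times\hat\omega-le_i .
\end{aligned} \tag{4}$$

By linearity and compactness, $\|B(R,e)\|\le L|e|$ for a constant $L$ independent of $l_0$. The observer is *uniformly globally exponentially stable* (UGES) if there are $C,\lambda>0$ such that

$$|(z,e)(t)|\le C\exp(-\lambda t)\,|(z,e)(0)|$$

for all admissible motions and all initial states.

Two facts will be used.

**Fact 1** (Sion, 1958). Let $X,Y$ be compact convex sets. If $\phi:X\times Y\to\mathbb R$ is continuous, convex in $x$ and concave in $y$, then $\min_x\max_y\phi=\max_y\min_x\phi$.

**Fact 2.** Suppose a part $z$ of a state $x$ satisfies $J\dot z=Az+O(|x|^2)$ uniformly in time, with $A$ constant and singular. Then $x=0$ is not locally exponentially stable.

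Indeed, take $a\ne0$ with $a^TA=0$ and integrate $a^TJ\dot z$ over $[0,\infty)$. Exponential stability would give $a^TJz(0)=O(|x(0)|^2)$ for all small $x(0)$, which is false.

*Problem statement.* Given $J$ and $K$, find the bounds $\omega_M$ for which (3) is UGES when $l_0$ is large.

## 3. Stability of the error dynamics

Fix diagonal matrices $0\prec K_-\preceq K_+$, and let

$$\mathcal K=\{K=K^T:\ K_-\preceq K\preceq K_+\}.$$

A single diagonal gain corresponds to $K_-=K_+$. A *false lock* is a triple $(\omega,z,K)$ with $z\neq0$, $K\in\mathcal K$ and

$$E(\omega+z)-E(\omega)=Kz .$$

It is a nonzero equilibrium of (1), not necessarily an attracting one. The *critical speed* $\omega_c=\omega_c(\mathcal K)$ is the infimum of $|\omega|$ over all false locks.

For $s\in[0,1]$, put

$$c=(s,-1,1-s),\qquad p_i=c_i/d_i,\qquad P_s=\operatorname{diag}(p_i),\qquad V_s(z)=\tfrac12z^TP_sJz .$$

The function $V_s$ is positive definite for $0<s<1$. The vector $p$ is orthogonal to $(d_1,d_2,d_3)$, so it lies in the span of $(1,1,1)$ and $(J_1,J_2,J_3)$. Thus $V_s$ is a linear combination of $z^TJz$ and $|Jz|^2$.

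**Theorem 1.** *One has $0<\omega_c<\infty$, and the following are equivalent.*

*(a) $\omega_M<\omega_c$.*

*(b) There are $s\in(0,1)$ and $\varepsilon>0$ such that $\dot V_s\le-\varepsilon|z|^2$ along (1) whenever $|\omega|\le\omega_M$ and $K\in\mathcal K$.*

*(c) The origin of (1) is globally exponentially stable, uniformly over all measurable signals with $|\omega(t)|\le\omega_M$ and $K(t)\in\mathcal K$.*

*(d) The origin of (1) is globally exponentially stable for each constant pair with $|\omega|\le\omega_M$ and $K\in\mathcal K$.*

**Proof.** Clearly (b) implies (c), and (c) implies (d). We find the speed at which the functions $V_s$ stop working, and construct a false lock there.

*Step 1: the worst derivative.* Since $\sum c_i=0$, we have $z^TP_sE(z)=0$. By (2),

$$\dot V_s=Q_s(z,\omega,K):=z^TP_s\big(DS(z)\omega-Kz\big)=-\sum_ic_i\omega_iz_{i'}z_{i''}-z^TP_sKz .$$

Put $K_0=\frac12(K_++K_-)$ and $H=\operatorname{diag}(h_i)=\big(\frac12(K_+-K_-)\big)^{1/2}$. The elements of $\mathcal K$ are the matrices $K_0+HUH$ with $U=U^T$ and $\|U\|\le1$. The maximum of $-(HP_sz)^TU(Hz)$ over these $U$ is $|HP_sz|\,|Hz|$, attained by a reflection.

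Set $y_i=z_i^2$. The maximum of $Q_s$ over $|\omega|\le\rho$ and $K\in\mathcal K$ is then

$$\Phi_\rho(s,y)=\rho\Big(\sum_ic_i^2y_{i'}y_{i''}\Big)^{1/2}-\sum_ip_i(K_0)_{ii}y_i+\Big(\sum_ih_i^2y_i\Big)^{1/2}\Big(\sum_ip_i^2h_i^2y_i\Big)^{1/2}.$$

*Step 2: convexity and concavity.* The function $\Phi_\rho$ is convex in $s$, being a maximum of affine functions. We claim that it is concave in $y\ge0$. Its second term is linear, and its third is a geometric mean of nonnegative linear forms.

For the first term, let $0<s<1$. The quadratic form $\sum c_i^2y_{i'}y_{i''}$ has zero trace and positive determinant, hence signature $(+,-,-)$. It is positive on the open positive orthant, which therefore lies in one half of its positive cone. Its square root is concave there by the reversed triangle inequality. Continuity extends this to $y\ge0$ and $s\in[0,1]$.

*Step 3: the limiting speed.* Let $\Delta=\{y\ge0:\sum y_i=1\}$ and

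$$g(\rho)=\min_{s\in[0,1]}\max_{y\in\Delta}\Phi_\rho(s,y).$$

This function is continuous and nondecreasing. The choice $s=d_1/(d_1+d_3)$ makes $P_s$ a positive multiple of $I$, so $g(0)<0$. The choice $y=(\frac12,0,\frac12)$ shows that $g(\rho)\to\infty$. Let $\rho^*>0$ be the smallest zero of $g$.

For any $\rho>0$ and small $\eta>0$,

$$Q_0\big((1,0,\eta),\rho u_2,K_-\big)=\rho\eta-(K_-)_{33}\eta^2/d_3>0 .$$

Likewise $Q_1>0$ at $z=(\eta,0,1)$. So whenever $\rho>0$ and $g(\rho)\le0$, every minimizing $s$ lies in $(0,1)$.

By homogeneity, (b) holds for every $\omega_M<\rho^*$. Since (b) excludes false locks with $|\omega|\le\omega_M$, we get $\omega_c\ge\rho^*$.

*Step 4: a direction in which all $V_s$ are stationary.* Let $s^*\in(0,1)$ be a minimizer at $\rho^*$. By Fact 1 there is $y^*\in\Delta$ with $\Phi_{\rho^*}(s,y^*)\ge0$ for all $s$. Set $v_i=\sqrt{y_i^*}$.

The function $Q_s(v,\omega,K)$ is affine in $s$ and affine in $(\omega,K)$. A second use of Fact 1 gives $|\omega^*|\le\rho^*$ and $K^*\in\mathcal K$ such that

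$$Q_s(v,\omega^*,K^*)\ge0\qquad\text{for all }s\in[0,1].$$

At the interior point $s^*$, this affine function is at most $g(\rho^*)=0$. It therefore vanishes identically. With $f=S(v)\omega^*-D^{-1}K^*v$ it equals $\sum c_iv_if_i$, so

$$v_1f_1=v_2f_2=v_3f_3 . \tag{5}$$

*Step 5: the false lock.* We cannot have $v=u_i$, since (5) would give $f_i=0$, whereas $f_i=-K^*_{ii}/d_i$. So at most one component of $v$ vanishes.

If none vanishes, (5) says that $f$ is a multiple of $(v_2v_3,v_3v_1,v_1v_2)$. If only $v_i$ vanishes, (5) gives $f_{i'}=f_{i''}=0$, and the same conclusion holds. Multiplying by $D$, we obtain $\alpha\in\mathbb R$ with

$$\alpha E(v)+DS(v)\omega^*=K^*v .$$

If $\alpha\ne0$, then $(\omega^*,\alpha v,K^*)$ is a false lock. If $\alpha=0$, then $DS(\omega^*)-K^*$ is singular and Fact 2 applies. In that case (2) also shows that $(\omega^*-\eta v,2\eta v,K^*)$ is a false lock for every $\eta\neq0$.

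In both cases $\omega_c\le\rho^*$, and (d) fails for $\omega_M\ge\rho^*$. Together with Step 3, this gives $\omega_c=\rho^*$ and the equivalences. ∎

We now compute the critical speed of a single gain $K=\operatorname{diag}(\kappa_1,\kappa_2,\kappa_3)\succ0$. Put

$$b_i=\kappa_i/|d_i|,\qquad \omega_\ell=\sqrt{b_1b_3}.$$

The matrix $DS(\omega_\ell u_2)-K$ is singular. Thus $\omega_\ell$ is the speed at which the instability of the intermediate axis cancels the gain.

**Theorem 2.** *Let $K$ be constant, diagonal and positive definite.*

*(i) One has $\omega_c^2=\inf\{F(y):y_i>0,\ \sum y_i=1\}$, where $F$ is the convex function*

$$F(y)=\frac{(b_2y_2+b_3y_3)^2}{y_1}+\frac{(b_1y_1-b_3y_3)^2}{y_2}+\frac{(b_1y_1+b_2y_2)^2}{y_3}.$$

*If $\omega_M>\omega_c$, there is a false lock with $|\omega|<\omega_M$, $z_1z_2z_3\ne0$ and $\omega^Tz=0$.*

*(ii) One has $\omega_c\le\omega_\ell$, with equality if and only if $b_1+b_3\le8b_2$.*

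*(iii) For $K=kI$, one has $\omega_c=k/\gamma$, where $\gamma$ depends only on $d_1,d_3$. Put $d=\max(d_1,d_3)$ and $\delta^3=\min(d_1,d_3)/d$. Then $\gamma=\sqrt{d_1d_3}$ if and only if $\delta^3\ge3-2\sqrt2$. For $\delta<1$,*

$$\frac{d\,\delta}{\sqrt3}\le\gamma\le\frac{d\,\delta}{\sqrt3}\sqrt{\frac{1+\delta^3}{1-\delta}} . \tag{6}$$

Since $\sqrt{d_1d_3}=d\,\delta^{3/2}$, the ratio $\omega_\ell/\omega_c$ for a scalar gain tends to infinity as $\delta\to0$.

**Proof.** (i) Consider first $z=\alpha v$, where $\alpha\ne0$, $|v|=1$ and $y_i=v_i^2>0$ for all $i$. By (2), a false lock occurs exactly when $m=\omega+\frac12\alpha v$ is the unique solution of $S(v)m=D^{-1}Kv$.

Put $t_i=m_iv_{i'}v_{i''}$ and $n=(b_1y_1,-b_2y_2,b_3y_3)$. Multiplying row $i$ by $v_i$ gives $t_{i'}+t_{i''}=n_i$. Hence

$$v_i(v\times m)_i=t_{i''}-t_{i'}=n_{i'}-n_{i''},$$

so $|v\times m|^2=F(y)$. This is the infimum of $|\omega|^2=|m-\frac12\alpha v|^2$ over $\alpha\neq0$.

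Next consider a false lock with $z_i=0$. The other two rows give $d_{i'}d_{i''}\omega_i^2=\kappa_{i'}\kappa_{i''}$. This forces $i=2$ and $|\omega|\ge\omega_\ell$. But $F(y)\to\omega_\ell^2$ as $y_2\to0$ with $b_1y_1=b_3y_3$. These false locks therefore do not lower the infimum. This proves the formula, and also $\omega_c\le\omega_\ell$.

Finally,

$$v_1v_2v_3\,m^Tv=\sum_iy_it_i=\tfrac12\sum_iy_i(n_{i'}+n_{i''}-n_i)$$

is a nonzero quadratic form in $y$. If $\omega_M>\omega_c$, we can thus choose $y$ with $F(y)<\omega_M^2$ and $m^Tv\ne0$. Taking $\alpha=2m^Tv$ gives $\omega^Tz=0$ and $|\omega|^2=F(y)$.

(ii) Here $H=0$. By the proof of Theorem 1, a number $\rho>0$ satisfies $\rho\le\omega_c$ if and only if, for some $s\in(0,1)$,

$$\rho^2\sum_ic_i^2y_{i'}y_{i''}\le\Big(\sum_i|c_i|b_iy_i\Big)^2\qquad\text{for all }y\ge0. \tag{7}$$

Take $\rho=\omega_\ell$. Testing $y=\big(\frac1{sb_1},0,\frac1{(1-s)b_3}\big)$ gives $s(1-s)\ge\frac14$, so $s=\frac12$. With $X=b_1y_1$ and $Y=b_3y_3$, inequality (7) becomes

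$$(X+Y+2b_2y_2)^2-4XY-(b_3X+b_1Y)y_2\ge0 .$$

Setting $X=Y=1$ and letting $y_2\to0$ shows that $8b_2\ge b_1+b_3$ is necessary. Conversely, under this condition the left side is at least its value for $8b_2=b_1+b_3$, which is

$$\Big(X-Y+\frac{b_1-b_3}{4}y_2\Big)^2+\frac{b_1b_3}{4}y_2^2\ge0 .$$

(iii) Proportionality to $k$ follows from (i). The condition in (ii) reads $(d_1+d_3)^2\le8d_1d_3$, that is, $\delta^3\ge3-2\sqrt2$.

For the bounds, substitute $x_i=|c_i|b_iy_i$ in (7). It becomes

$$\rho^2\sum_iG_ix_{i'}x_{i''}\le\Big(\sum_ix_i\Big)^2,\qquad G_i=\frac{c_i^2}{|c_{i'}c_{i''}|\,b_{i'}b_{i''}} .$$

Here $G_1G_2G_3=(b_1b_2b_3)^{-2}$. Testing $x=(1,1,1)$ and using the arithmetic–geometric mean inequality bounds $\omega_c$ from above. The inequality $3\sum x_{i'}x_{i''}\le(\sum x_i)^2$ bounds it from below. For every diagonal gain and every $s\in(0,1)$, we obtain

$$\frac{3}{\max_iG_i}\le\omega_c^2\le3(b_1b_2b_3)^{2/3}. \tag{8}$$

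By symmetry between the indices 1 and 3, assume $d=d_1$. Then $b_1=k/d$, $b_2=b_1/(1+\delta^3)$ and $b_3=b_1/\delta^3$. The right side of (8) is at most $3b_1^2/\delta^2$. For $s=1-\delta$,

$$(G_1,G_2,G_3)=\frac{\delta^2}{(1-\delta)b_1^2}\Big((1-\delta)^3(1+\delta^3),\ 1,\ 1+\delta^3\Big),$$

and (6) follows. ∎

## 4. Observer design

We return to the full observer, including its filters.

**Theorem 3.** *Consider the observer (3).*

*(i) If $K(R)\in\mathcal K$ for all $R$ and $\omega_M<\omega_c(\mathcal K)$, it is UGES for all sufficiently large $l_0$.*

*(ii) Let $k_1=k_2=k$. Suppose either that $K\succ0$ is constant and diagonal with $\omega_M>\omega_c(K)$, or that $K=M$ with $k<\gamma\omega_M$. For every sufficiently large $l_0$, there are an admissible constant spin and an initial observer state for which $z(t)$ is a nonzero constant.*

*(iii) Suppose either that $K\succ0$ is constant and diagonal with $\omega_M\ge\omega_\ell$, or that $K=M$ with $k_1=k_2=k\le\omega_M\sqrt{d_1d_3}$. Then the observer is not UGES for any $l_0$.*

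**Proof.** (i) Take $s$ and $\varepsilon$ from Theorem 1(b). Along (4),

$$\dot V_s\le-\varepsilon|z|^2+\|P_s\|L|e||z|^2 .$$

Hence there are $a,C>0$, independent of $l_0$, such that the upper right derivatives satisfy

$$D^+\sqrt{V_s}\le-2a|z|+C|e||z|,\qquad D^+|e|\le\sqrt2|z|-l|e| .$$

These inequalities also hold at $z=0$, where $\dot z=0$, and at $e=0$. Since $|z|\le|\hat\omega|+\omega_M=l/l_0$, the norm $W=\sqrt{V_s}+\frac a{\sqrt2}|e|$ satisfies

$$D^+W\le-a|z|-\Big(\frac a{\sqrt2}-\frac C{l_0}\Big)l|e| .$$

Also $l\ge l_0\omega_M$. For $l_0>\sqrt2C/a$ we get $D^+W\le-\lambda W$, with $\lambda>0$ independent of the motion.

(ii) Now $M=k(I+r_3r_3^T)$, so $K$ and $M$ depend only on $r_3$. For $\omega\ne0$, define

$$\Psi(\omega,z)=E(\omega+z)-E(\omega)-K\big|_{r_3=\omega/|\omega|}\,z .$$

We first find a zero of $\Psi$ at which its differential is onto. Let $(\omega^*,z^*)$ be the false lock of Theorem 2(i), taken for the gain $K$ in the first case and for $kI$ in the second. It satisfies $0<|\omega^*|<\omega_M$.

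In the first case, $\partial_\omega\Psi=DS(z^*)$ is invertible. In the second,

$$\Psi=\Psi_0-k\,\omega\,(\omega^Tz)/|\omega|^2,$$

where $\Psi_0$ corresponds to the gain $kI$. Both terms vanish at $(\omega^*,z^*)$, and $d\Psi_0$ is onto there. Along the line $\eta\mapsto(\omega^*-\frac12\eta z^*,(1+\eta)z^*)$, the map $\Psi_0$ vanishes by (2), while $\omega^Tz$ has derivative $-\frac12|z^*|^2\neq0$ at $\eta=0$. So $(\Psi_0,\omega^Tz)$ is a submersion at this point, and therefore so is $\Psi$.

Next take any $(\omega,z)$ near $(\omega^*,z^*)$. Let the body spin at the constant velocity $\omega$, with $r_3=\omega/|\omega|$ and $\tau=-E(\omega)$. The complex vector $\mathbf r=r_1+\mathrm ir_2$ satisfies $\dot{\mathbf r}=\mathrm i|\omega|\mathbf r$. With $z$ held constant, the filter equations in (4) have the solution

$$\mathbf e=e_1+\mathrm ie_2=\big((l+\mathrm i|\omega|)I+\hat\omega_\times\big)^{-1}(\mathbf r\times z).$$

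Since $\mathrm i|\omega|I+\hat\omega_\times$ is skew-Hermitian, $|\mathbf e|\le\sqrt2|z|/(l_0\omega_M)$.

Because $k_1=k_2$, the vector $B(R,e)z$ depends only on $z$, $r_3$ and

$$r_1e_1^T+r_2e_2^T=\operatorname{Re}(\bar{\mathbf r}\,\mathbf e^T).$$

This matrix is unchanged when $\mathbf r$ is multiplied by a unit complex number. Thus $B(R,e)z$ is constant in time. It defines a continuous function $\psi(\omega,z)$, which is $O(1/l_0)$ uniformly near $(\omega^*,z^*)$.

Let $\sigma$ be a continuous right inverse of $\Psi$ on a small closed ball about $0$, with $\sigma(0)=(\omega^*,z^*)$. Choose the ball so that $0<|\omega|<\omega_M$ and $z\ne0$ on its image. For large $l_0$, the map $\psi\circ\sigma$ sends the ball into itself, so it has a fixed point $x$ by Brouwer's theorem. At $(\omega,z)=\sigma(x)$ we have $\Psi=\psi$, which is the equation $\dot z=0$ in (4).

(iii) In the first case, take $\omega\equiv\omega_\ell u_2$. In the second, take $\omega\equiv ku_2/\sqrt{d_1d_3}$ and $r_3\equiv u_2$, so that $M\equiv\operatorname{diag}(k,2k,k)$. Both motions are admissible. Along each, $DS(\omega)-K$ is constant and singular, so Fact 2 applies to (4). ∎

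**Corollary 4.** *The observer with $K=M$ is UGES for all large $l_0$ if*

$$\min(k_1,k_2)>\tfrac12(J_1-J_3)\,\omega_M .$$

*If $k_1=k_2$ and $J_1-J_2=J_2-J_3$, this condition is also necessary, whatever $l_0$.*

**Proof.** Put $\mu=\min(k_1,k_2)$, $K_-=\mu I$ and $K_+=(k_1+k_2)I$. Every false lock satisfies

$$\mu|z|^2\le z^TKz=\omega^T(z\times Jz)\le\tfrac12(J_1-J_3)|\omega||z|^2 .$$

The last step holds because subtracting $\frac12(J_1+J_3)I$ from $J$ does not change $z\times Jz$. Hence $\omega_c\ge2\mu/(J_1-J_3)$, and Theorem 3(i) applies. For equal gaps, $\sqrt{d_1d_3}=\frac12(J_1-J_3)$, and necessity is Theorem 3(iii). ∎

The interval between $\omega_c$ and $\omega_\ell$ can be recovered by changing the copy at velocities the body never reaches. Saturating an estimate is a standard device (Esfandiari and Khalil, 1992). Here it attains the best possible limit for the given gain.

**Theorem 5.** *Let $K\succ0$ be constant and diagonal, and let $\omega_M<w<\omega_\ell$. Let $\bar\omega$ be $\hat\omega$ clipped componentwise to $[-w,w]$. Replace $E(\hat\omega)$ in (3) by*

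$$\tilde E(\hat\omega)=E(\bar\omega)-\nu(\hat\omega-\bar\omega).$$

*For sufficiently large $\nu$ and $l_0$, the resulting observer is UGES. If instead $\omega_M>\omega_\ell$, no locally Lipschitz replacement of $E$ that agrees with $E$ on the ball of radius $\omega_M$ makes (3) UGES.*

**Proof.** Write $z=\zeta+\chi$, with $\zeta=\bar\omega-\omega$ and $\chi=\hat\omega-\bar\omega$. Then $\zeta_i\chi_i\ge0$ for each $i$. By (2), $E(\bar\omega)-E(\omega)=DS(\zeta)m$, where $m=\frac12(\bar\omega+\omega)\in[-w,w]^3$.

Let $\Pi=\operatorname{diag}(1/|d_i|)$. Since $w^2<b_1b_3$, there is $\varepsilon>0$ such that

$$\zeta^T\Pi\big(DS(\zeta)m-K\zeta\big)=2m_2\zeta_1\zeta_3-\sum_ib_i\zeta_i^2\le-2\varepsilon|\zeta|^2 .$$

Using $\zeta_i\chi_i\ge0$, we obtain a constant $C$, independent of $\nu$, with

$$z^T\Pi\big(\tilde E(\hat\omega)-E(\omega)-Kz\big)\le-2\varepsilon|\zeta|^2+C|\zeta||\chi|-\nu\chi^T\Pi\chi .$$

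For large $\nu$, the right side is at most $-\varepsilon(|\zeta|^2+|\chi|^2)\le-\frac12\varepsilon|z|^2$. The proof of Theorem 3(i) now applies with $\frac12z^T\Pi Jz$ in place of $V_s$.

If $\omega_M>\omega_\ell$, any replacement agrees with $E$ near $\omega_\ell u_2$, and the proof of Theorem 3(iii) is unchanged. ∎

The clipped and unclipped observers coincide while $|z|\le w-\omega_M$. Suppose that $\omega_c<\omega_M<\omega_\ell$, that $k_1=k_2$ and that $l_0$ is large. The unclipped observer is then locally exponentially stable along every admissible motion, yet fails to converge globally along some constant spin.

## 5. Examples

The following values come from the formulas above; no simulation is involved.

First take the data of Sarras (2016): $J=\operatorname{diag}(3,2,1)$, $\omega_M=3$, $K=M$ and $k_1=k_2=k$. The condition used there for tuning is $k>J_1(\omega_M+\frac32)=13.5$. By Corollary 4, some filter gain makes the observer UGES if and only if $k>3$.

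For the same body, take $K=\operatorname{diag}(8,2,8)$. Then $b=(8,1,8)$ and $\omega_\ell=8$. At $s=\frac12$ every $G_i$ equals $\frac1{16}$, so the bounds in (8) coincide and $\omega_c=4\sqrt3<8$. A false lock at this speed is

$$\omega=(-4,4,-4),\qquad \hat\omega=(2,16,2),\qquad E(\hat\omega)-E(\omega)=(48,24,48)=Kz .$$

Finally take the nearly axisymmetric body $J=\operatorname{diag}(2.001,2,1)$ and $K=kI$, so that $\delta=0.1$. The threshold on $k/\omega_M$ for local stability is $\sqrt{0.001}\approx0.0316$. By (6), the global threshold lies between $0.0577$ and $0.0609$. Clipping lowers it to the local value.

## 6. Conclusions–Perspectives

For a body with distinct principal moments and gains between diagonal bounds, the error equation (1) is globally exponentially stable along all admissible motions exactly when $\omega_M$ is below the critical speed. The same equation describes the difference between two damped Euler tops driven by a common torque. It also describes the tracking error under $\tau=J\dot\omega_d-E(\omega_d)-K(\omega-\omega_d)$, with the reference $\omega_d$ in the role of $\omega$. Theorems 1 and 2 therefore give exact thresholds for those problems too.

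For the full observer with a constant diagonal gain, $k_1=k_2$ and fast filters, the only undecided case is $\omega_M=\omega_c<\omega_\ell$. We have not determined whether slow filters can do better. For the gain $K=M$ with $k_1=k_2=k$ and unequal gaps, we have shown only that the fast-filter threshold on $k/\omega_M$ lies between $\gamma$ and $\frac12(J_1-J_3)$. Its exact value remains open.

## References

Berkane, S., Abdessameud, A., and Tayebi, A. (2016). Global exponential angular velocity observer for rigid body systems. *IEEE Conference on Decision and Control*. arXiv:1603.09234.

Bhattacharjee, D., Liao, S.-C., Seiler, P.J., and Hemati, M.S. (2026). Trapping regions for quadratic systems with generalized lossless nonlinearities. arXiv:2604.17027.

Calabi, E. (1964). Linear systems of real quadratic forms. *Proc. Amer. Math. Soc.*, 15, 844–846.

Darrow, D., Carlson, E., and Goluskin, D. (2026). Quartic Lyapunov functions for global fluid stability. arXiv:2606.18232.

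Esfandiari, F. and Khalil, H.K. (1992). Output feedback stabilization of fully linearizable systems. *Int. J. Control*, 56, 1007–1037.

Ferrante, F. and Besançon, G. (2021). On angular speed estimation of rigid bodies. arXiv:2103.03310.

Goulart, P.J. and Chernyshenko, S. (2012). Global stability analysis of fluid flows using sum-of-squares. *Physica D*, 241, 692–704.

Joseph, D.D. (1976). *Stability of Fluid Motions*. Springer.

Karagiannis, D., Sassano, M., and Astolfi, A. (2009). Dynamic scaling and observer design with application to adaptive control. *Automatica*, 45, 2883–2889.

Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.

Magnis, L. and Petit, N. (2015). Angular velocity nonlinear observer from vector measurements. arXiv:1503.02870.

Marchioro, C. (1986). An example of absence of turbulence for any Reynolds number. *Comm. Math. Phys.*, 105, 99–106.

Peng, R. and Luft, M. (2024). A counterintuitive phenomenon in rigid body motion. Note, Stony Brook University.

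Salcudean, S. (1991). A globally convergent angular velocity observer for rigid body motion. *IEEE Trans. Automat. Control*, 36, 1493–1497.

Sarras, I. (2016). Continuous globally exponential rigid-body angular velocity estimation from attitude measurements. arXiv:1611.05430.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8, 171–176.
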